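\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\Sc}{\mathcal S_{\bar c}}
\newcommand{\Stilt}{\mathcal S_{\bar b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Lagrangian error bounds and the exact order of calmness\\ of smooth convex programs under the Slater condition}
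\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study canonically perturbed convex programs in $\R^n$ satisfying the Slater condition, without assuming that solutions or multipliers are unique. Calmness of the solution mapping is equivalent to calmness of the level set mapping for linear problems, but not for convex ones. We determine the exact relation when there are finitely many constraints and the data are $C^\infty$. If either mapping is H\"older calm, then the best order in $]0,1]$ for the level set mapping is $1/P$, where $P$ is $1$ or an even integer, and the best order for the solution mapping is either $1/P$ or, when $P>1$, $1/(P-1)$. Both orders are attained, and we compute them from the derivatives of the data at the reference point. The proof rests on a characterization of nonlinear calmness by an error bound involving the Lagrangians. It also holds for semi-infinite problems, provided that the indices carrying multipliers form an open set, and the objective and these constraints have uniformly Lipschitz gradients near the reference point. The dichotomy fails for data of finite smoothness and for general semi-infinite problems.
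\end{abstract}

\noindent\textbf{Keywords:} error bound; calmness; H\"older exponent; convex programming; semi-infinite programming

\noindent\textbf{AMS classification:} 49J53; 49K40; 90C25; 90C31; 90C34

\section{Introduction}

One of the main uses of error bounds is to estimate how far the solutions of a perturbed optimization problem can be from those of the original one. We consider the convex problem
\[
\mathrm{CP}(c,b):\qquad\text{minimize}\quad\psi(x)+\ip cx\quad\text{subject to}\quad g_t(x)\le b_t,\ t\in T.
\]
Throughout the paper, $T$ is a nonempty compact metric space (possibly finite), the functions $\psi,g_t:\R^n\to\R$ are convex, and $(t,x)\mapsto g_t(x)$ is continuous. The parameter $(c,b)\in\R^n\times C(T,\R)$ is measured by $\|(c,b)\|:=\max\{\|c\|,\|b\|_\infty\}$. The feasible set and the solution set are denoted by $\cF(b)$ and $\cS(c,b)$.

We fix $\bar x\in\cS(\bar c,\bar b)$ and assume the \emph{Slater condition}: some $\hat x$ satisfies $g_t(\hat x)<\bar b_t$ for all $t\in T$. After translating the variable and absorbing $\bar c$ and $\bar b$ into the data, we may and do assume that
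\[
\bar x=0,\qquad\bar c=0,\qquad\bar b=0,\qquad\psi(0)=0.
\]
Along with $\cS$, we consider the two \emph{partial solution mappings} and the \emph{level set mapping}:
\[
\Sc(b):=\cS(0,b),\qquad\Stilt(c):=\cS(c,0),\qquad\cL(\alpha,b):=\{x\in\cF(b)\mid\psi(x)\le\alpha\}.
\]
At the zero parameter, all four take the value $\Omega:=\cS(0,0)$. We write $r(x):=d(x,\Omega)$.

\begin{definition}
Let $\mathcal M$ be one of these mappings, and let $\varphi$ be a \emph{gauge}, i.e.\ a nondecreasing function $\R_+\to\R_+$ vanishing exactly at $0$.
\begin{enumerate}
\item $\mathcal M$ is \emph{$\varphi$-calm} if $r(x)\le\varphi(\|y\|)$ for all $(y,x)$ near the origin with $x\in\mathcal M(y)$. It is \emph{calm of order $q$} if one can take $\varphi(t)=\alpha t^q$ with some $\alpha>0$, and simply \emph{calm} if $q=1$.
\item The \emph{calmness exponent} of $\mathcal M$ is
\[
p(\mathcal M):=\inf\{p\ge1\mid\mathcal M\text{ is calm of order }1/p\}\in[1,+\infty].
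\]
\end{enumerate}
\end{definition}

The level set mapping is the simplest of the four. The convex function
\[
f(x):=\max\Big\{\psi(x),\ \max_{t\in T}g_t(x)\Big\}
\]
is nonnegative and vanishes exactly on $\Omega$, and $\varphi$-calmness of $\cL$ is the local error bound $r\le\varphi\circ f$. Thus, the necessary and sufficient subdifferential conditions systematized by Cuong and Kruger \cite{CK} apply to it.

The mapping of real interest is $\cS$, whose graph is not convex. For linear $\psi$ and $g_t$, C\'anovas, Hantoute, Parra and Toledo \cite{CHPT} proved that $\cS$, $\Sc$ and $\cL$ are calm simultaneously; estimates of the modulus are given in \cite{CKLPT}. This equivalence was extended to H\"older calmness in \cite{KLYZ} and to more general gauges in \cite[Section~7]{CK}. For nonlinear convex data, these papers show that an error bound for $f$ is sufficient for the corresponding calmness of $\cS$. It is not necessary; cf.\ \cite{KK,KLYZ}. Second-order theory provides sufficient conditions for the orders $1$ and $1/2$ \cite{Rob,BI,BS,GK}. This leaves two questions: which error bound is equivalent to calmness of $\cS$, and how exactly are $p(\cS)$ and $p(\cL)$ related?

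We answer them for smooth problems in three theorems, all under the Slater condition.
\begin{enumerate}
\item Theorem~\ref{T:char} characterizes $\varphi$-calmness of $\cS$ for an arbitrary gauge, up to constants. In the H\"older case, it says that $\cS$ is calm of order $1/p$ if and only if
\[
r(x)\le C\big(f(x)^{1/p}+\ell_\lambda(x)^{1/(p+1)}\big)
\]
near $\bar x$ for every Lagrange multiplier $\lambda$, where $\ell_\lambda$ is the Lagrangian. Necessity needs no further assumptions. Sufficiency is proved under condition (H) of Section~\ref{S:char}, which holds, in particular, if $T$ is finite and the data have Lipschitz gradients near $\bar x$.

\item Theorem~\ref{T:eb} finds the exact exponent in such mixed error bounds when $T$ is finite, the data are $C^\infty$ near $\bar x$, and $p(\cL)<+\infty$.

\item Theorem~\ref{T:main}, the main result, states that under the assumptions in (ii) the exponent $p(\cL)$ is $1$ or an even integer, and
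\[
p(\cS)=p(\cL)\qquad\text{or}\qquad p(\cS)=p(\cL)-1.
\]
It also tells which case occurs. The assumption $p(\cL)<+\infty$ is automatic for analytic data. If it fails, then $\cS$ is not H\"older calm either.
\end{enumerate}

The first case in (iii) is the behaviour of linear problems. The second is that of unconstrained ones, such as minimizing $x^4$. For $C^\infty$ programs with finitely many constraints there is nothing in between, and $p(\cS)$ is an integer whenever it is finite. Two consequences concern finitely constrained problems with polynomial data. In the quadratic case, $p(\cS)=\max\{p(\Sc),p(\Stilt)\}$, so the two kinds of perturbations can be examined separately; this is false in degree four. If the degrees do not exceed an even number $d\ge2$, then $p(\cS)\le d^n-1$, and this is sharp.

Theorem~\ref{T:eb} builds on two known ideas.
\begin{itemize}
\item The first is the successive reduction of a convex system that has no Slater point. It goes back to Borwein and Wolkowicz \cite{BW} and underlies the error bounds of Wang and Pang \cite{WP} for convex quadratic systems and of Sturm \cite{Stu} for matrix inequalities. For other estimates of exponents of convex systems, see \cite{BLY,Res}. We need a version that has two scales and is exact for each individual system.
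\item The second is Schulz's description \cite{Sch} of smooth convex functions of finite type. We need it with flat directions allowed, and uniformly along the solution set.
\end{itemize}

We do not characterize calmness for all convex semi-infinite problems. Example~\ref{E:sip} shows that this cannot be done in terms of $f$ and the Lagrangians. We compute $p(\Sc)$ only for quadratic data, and we do not compute calmness moduli.

Section~\ref{S:prel} collects facts about multipliers and the mapping $\Stilt$. Sections~\ref{S:char}, \ref{S:eb} and \ref{S:main} contain the three theorems. The examples in Section~\ref{S:ex} show the roles of their assumptions.

\section{Preliminaries}\label{S:prel}

The space $\R^n$ carries the Euclidean norm, $\N:=\{1,2,\dots\}$, and $\partial$ is the convex subdifferential. The letter $C$ denotes positive constants that may change from line to line. For functions of $x$, the notation $A\lesssim B$ means that $A(x)\le CB(x)$ for all $x$ near $0$.

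Let $\R_+^{(T)}$ be the set of finitely supported functions $\mu:T\to\R_+$, and put
\[
\ell_\mu:=\psi+\sum_t\mu_tg_t.
\]
We call $\mu\in\R^{(T)}_+$ a \emph{multiplier} for $(c,b,x)$ if
\begin{equation}\label{kkt}
x\in\cF(b),\qquad-c\in\partial\ell_\mu(x),\qquad g_t(x)=b_t\quad(t\in\supp\mu).
\end{equation}
The following facts are classical; see, e.g., \cite{IT,BS,CKLP}.

\begin{lemma}\label{L:kkt}
\begin{enumerate}
\item If $(c,b,x)$ has a multiplier, then $x\in\cS(c,b)$. The converse holds if $\mathrm{CP}(c,b)$ satisfies the Slater condition.
\item The set $\partial f(x)$ is the convex hull of the subdifferentials at $x$ of those functions among $\psi$ and $g_t$ $(t\in T)$ whose value at $x$ equals $f(x)$.
\end{enumerate}
\end{lemma}

The set of multipliers for $(0,0,0)$ is the nonempty convex set
\[
\Lambda:=\{\lambda\in\R_+^{(T)}\mid\ell_\lambda\ge0\text{ on }\R^n\}.
\]
We call the indices in $T_+:=\bigcup_{\lambda\in\Lambda}\supp\lambda$ \emph{binding}. The functions $\ell_\lambda$ $(\lambda\in\Lambda)$ and $g_t$ $(t\in T_+)$ vanish on $\Omega$.

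\begin{lemma}\label{L:basic}
Suppose the Slater condition holds. There is a $C\ge1$ with the following properties.
\begin{enumerate}
\item If $(c,b,x)$ is near the origin and $x\in\cS(c,b)$, then $f(x)\le C\|(c,b)\|$, and every multiplier $\mu$ for $(c,b,x)$ satisfies $\|\mu\|_1\le C$. Moreover, $\ell_\lambda\le Cf$ for all $\lambda\in\Lambda$.
\item $g_t\ge-Cf$ on $\R^n$ for all $t\in T_+$.
\item If the functions $g_t$ $(t\in T_+)$ are differentiable at $0$, then $|\ip wx|\le C\|w\|f(x)$ for all $x\in\R^n$ and $w\in W:=\spn\{\nabla g_t(0)\mid t\in T_+\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Slater condition persists for small $b$, so a multiplier $\mu$ exists. By \eqref{kkt},
\[
\psi(x)+\ip cx\le\psi(y)+\ip cy+\sum_t\mu_t(g_t(y)-b_t)\quad\text{for all }y.
\]
The choice $y=\hat x$ bounds $\|\mu\|_1$. The choice $y=0$ then gives $\psi(x)\le C\|(c,b)\|$, while $g_t(x)\le\|b\|_\infty$ for all $t$. Finally, $\ell_\lambda\le(1+\|\lambda\|_1)f$.

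(ii), (iii) The vectors $z$ for which $|\ip z\cdot|$ is majorized by a multiple of $f$ form a subspace $W'$. Taking a basis, we find a $C$ such that $|\ip z\cdot|\le C\|z\|f$ for all $z\in W'$. Let $t\in\supp\lambda$ with $\lambda\in\Lambda$. There are $\xi\in\partial\psi(0)$ and $\xi_s\in\partial g_s(0)$ $(s\in\supp\lambda)$ with $\xi+\sum_s\lambda_s\xi_s=0$. Each of these linear functionals is majorized by $f$. Hence $\xi_t\in W'$, which proves (iii). Since $g_t\ge\ip{\xi_t}\cdot$, and the sets $\partial g_t(0)$ are uniformly bounded, (ii) follows too.
\end{proof}

The next lemma is a form of the known equivalence between growth of a convex function and subregularity of its subdifferential; cf.\ \cite{AG,MO} and \cite[Section~5]{CK}.

\begin{lemma}\label{L:tilt}
Suppose the Slater condition holds, and $p\ge1$. Then $\Stilt$ is calm of order $1/p$ if and only if $\cL$ is calm of order $1/(p+1)$. Consequently,
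\begin{equation}\label{sandwich}
\max\{p(\cL)-1,1\}=p(\Stilt)\le p(\cS)\le p(\cL).
\end{equation}
\end{lemma}

\begin{proof}
If $x\in\cS(c,0)$, then comparing $x$ with its projection on $\Omega$ gives $f(x)=\psi(x)\le\|c\|r(x)$. Hence $r^{p+1}\lesssim f$ implies $r(x)^p\le C\|c\|$.

Conversely, let $\Stilt$ be calm of order $1/p$. Moving a point $x$ near $0$ towards $\hat x$ by at most $Cf(x)$ makes it feasible. As $f$ is locally Lipschitz, it suffices to prove $r^{p+1}\lesssim f$ at feasible points $x\notin\Omega$. Put $\eps:=\psi(x)/r(x)$, and let $u$ minimize $\psi+2\eps\|\cdot-x\|$ over $\cF(0)$. Then $\|u-x\|\le r(x)/2$, and $u\in\cS(c,0)$ for some $c$ with $\|c\|\le2\eps$. If $\eps$ is below a fixed threshold, calmness gives $r(x)^p\le C\eps$. Otherwise this inequality is trivial.

The last inequality in \eqref{sandwich} follows from Lemma~\ref{L:basic}(i).
\end{proof}

\section{Calmness and Lagrangian error bounds}\label{S:char}

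The sufficient conditions in this section use the following assumption.
\begin{itemize}
\item[(H)] The set $T_+$ is open in $T$. The functions $\psi$ and $g_t$ $(t\in T_+)$ are differentiable on a common neighbourhood of $0$, and their gradients have a common Lipschitz constant there.
\end{itemize}
The remaining constraints can be nonsmooth and infinite in number. We first treat a fixed point $x$.

\begin{proposition}\label{P:fixed}
Suppose the Slater condition holds. There is a $C>0$ with the following properties.
\begin{enumerate}
\item For every $\lambda\in\Lambda$ and $x\notin\Omega$, there are $(c,b)$ and $u\in\cS(c,b)$ such that
\[
\|u-x\|\le\frac{r(x)}2\quad\text{and}\quad\|(c,b)\|\le C\Big(f(x)+\frac{\ell_\lambda(x)}{r(x)}\Big).
\]
\item If $\ell_\lambda(x)=0$ for some $\lambda\in\Lambda$, then $x\in\Sc(b)$ for some $b$ with $\|b\|_\infty\le Cf(x)$.
\item Let \textup{(H)} hold, $(c,b,x)$ be near the origin, $x\in\cS(c,b)$ and $\eps:=\|(c,b)\|$. Then there is a $\lambda\in\Lambda$ such that
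\[
\ell_\lambda(x)\le C\big(\|c\|r(x)+\eps^2\big)\quad\text{and}\quad\ell_\lambda(x)\le C\eps\,r(x).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $r:=r(x)$, and let $C_0$ be the constant from Lemma~\ref{L:basic}.

(i) Put $\eps:=f(x)+\ell_\lambda(x)/r>0$, and let $u$ minimize the coercive function
\[
\ell_\lambda+rf+2\eps\|\cdot-x\|.
\]
The three terms are nonnegative, and their sum at $x$ is $\eps r$. Hence $f(u)\le\eps$ and $\|u-x\|\le r/2$. By the sum rule and Lemma~\ref{L:kkt}(ii), there are a vector $c'$ with $\|c'\|\le2\eps$, a number $\theta\ge0$, and a $\nu\in\R_+^{(T)}$ supported by indices with $g_t(u)=f(u)\ge0$, such that
\[
-c'\in\partial\Big((1+r\theta)\psi+\sum_t(\lambda_t+r\nu_t)g_t\Big)(u).
\]
Set $c:=c'/(1+r\theta)$ and $b_t:=\max\{g_t(u),-C_0\eps\}$. Then $b$ is continuous, $\|b\|_\infty\le C_0\eps$ and $u\in\cF(b)$. We have $g_t(u)=b_t$ on $\supp\nu$ and, by Lemma~\ref{L:basic}(ii), on $\supp\lambda$. Thus, $(\lambda+r\nu)/(1+r\theta)$ is a multiplier for $(c,b,u)$.

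(ii) With $b_t:=\max\{g_t(x),-C_0f(x)\}$, the function $\lambda$ is a multiplier for $(0,b,x)$.

(iii) Put $a:=\nabla\psi(0)$ and $a_t:=\nabla g_t(0)$ $(t\in T_+)$, and let $W$ be as in Lemma~\ref{L:basic}(iii). Since $\Lambda\neq\emptyset$, we have $a\in W$. Averaging finitely many multipliers, we obtain a $\lambda^\circ\in\Lambda$ such that the vectors $a_t$ $(t\in\supp\lambda^\circ)$ span $W$.

\emph{Step 1: a common descent direction for the nonbinding constraints.}
Let $D$ be the convex hull of the sets $\partial g_t(0)$ with $t\notin T_+$ and $g_t(0)=0$. It is compact because $T\setminus T_+$ is compact. Suppose that a convex combination $\sum_t\nu_t\xi_t\in D$ lies in $W$. Write it as $-\sum_t\zeta_ta_t$ with real coefficients $\zeta_t$ supported by $\supp\lambda^\circ$. Then $\lambda^\circ+\tau(\nu+\zeta)\in\Lambda$ for small $\tau>0$, contrary to the definition of $T_+$. Hence $D\cap W=\emptyset$, and there is an $e\in W^\perp$ with $\ip\xi e\le-2$ for all $\xi\in D$.

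The mapping $(t,x)\mapsto\partial g_t(x)$ is locally bounded and has closed graph. Therefore, for $(c,b,x)$ near the origin,
\begin{equation}\label{descent}
\ip\xi e\le-1\quad\text{whenever}\quad t\notin T_+,\ \ g_t(x)=b_t,\ \ \xi\in\partial g_t(x).
\end{equation}
(If $D=\emptyset$, there are no such $t$.)

\emph{Step 2: a nearby element of $\Lambda$.}
Let $\mu$ be a multiplier for $(c,b,x)$, let $\mu'$ be its restriction to $T_+$, and let $\mu'':=\mu-\mu'$. Put
\[
w:=a+\sum_t\mu'_ta_t\in W,\qquad N:=\ell_{\mu'}-\ip w\cdot,\qquad\omega:=\|\nabla N(x)\|.
\]
By \eqref{kkt}, $-c=w+\nabla N(x)+\sum_t\mu_t''\xi_t$ with some $\xi_t\in\partial g_t(x)$. Taking the inner product with $e$ and using \eqref{descent}, we bound $\|\mu''\|_1$. The same equality then bounds $\|w\|$:
\begin{equation}\label{small}
\|\mu''\|_1+\|w\|\le C(\|c\|+\omega).
\end{equation}
Write $-w=\sum_t\zeta_ta_t$ with $\zeta$ supported by $\supp\lambda^\circ$ and $\|\zeta\|_1\le C\|w\|$. Choose $\tau\in[0,C\|w\|]$ with $\zeta+\tau\lambda^\circ\ge0$, and set
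\[
\lambda:=\frac{\mu'+\zeta+\tau\lambda^\circ}{1+\tau}.
\]
Then $\lambda\ge0$, $\supp\lambda\subset T_+$ and $a+\sum_t\lambda_ta_t=0$, so $\lambda\in\Lambda$. By \eqref{small}, $\|\lambda-\mu\|_1\le C(\|c\|+\omega)$.

\emph{Step 3: the estimates.}
Since $-c\in\partial\ell_\mu(x)$ and $\ell_\mu\le0$ on $\Omega$, we have $\ell_\mu(x)\le\|c\|r$. By \eqref{kkt} and Lemma~\ref{L:basic}, $|g_t(x)|\le C\eps$ for $t\in T_+\cup\supp\mu$, and $|\ip wx|\le C\eps\|w\|$. Hence both $\ell_\lambda(x)$ and $N(x)$ differ from $\ell_\mu(x)$ by at most $C\eps(\|c\|+\omega)$, and
\begin{equation}\label{both}
\max\{\ell_\lambda(x),N(x)\}\le\|c\|r+C\eps(\eps+\omega).
\end{equation}
The function $N$ is convex with $N(0)=0$ and $\nabla N(0)=0$, so $N\ge0$. Its gradient has a Lipschitz constant $L>0$ on a ball around $0$, and neither $L$ nor the ball depends on $\mu$. Evaluating $N$ at $x-\nabla N(x)/L$ gives $\omega^2\le2LN(x)$. Together with \eqref{both}, this yields $\omega^2\le C(\|c\|r+\eps^2)$. Substituting into \eqref{both}, we get the first inequality in (iii).

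The second inequality follows from the first if $\eps\le r$. If $\eps>r$, it follows from $\ell_\lambda(x)\le Cr^2$, which holds because $\ell_\lambda$ and $\nabla\ell_\lambda$ vanish at the projection of $x$ on $\Omega$.
\end{proof}

\begin{theorem}\label{T:char}
Suppose the Slater condition holds, and $\varphi$ is a gauge.
\begin{enumerate}
\item If $\cS$ is $\varphi$-calm, then there are an $\alpha>0$ and a neighbourhood $O$ of $0$ such that
\[
r(x)\le2\varphi\Big(\alpha\Big(f(x)+\frac{\ell_\lambda(x)}{r(x)}\Big)\Big)\quad\text{for all }\lambda\in\Lambda,\ x\in O\setminus\Omega.
\]
\item Let \textup{(H)} hold. If, for some neighbourhood $O$ of $0$,
\[
r(x)\le\varphi\Big(f(x)+\frac{\ell_\lambda(x)}{r(x)}\Big)\quad\text{for all }\lambda\in\Lambda,\ x\in O\setminus\Omega,
\]
then $\cS$ is $\varphi(\alpha\,\cdot)$-calm for some $\alpha>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let the calmness inequality hold for parameters and points of norm less than $\delta$, and let $\alpha$ be the constant from Proposition~\ref{P:fixed}. Take $x\notin\Omega$ with $\|x\|<\min\{\delta/2,\varphi(\delta)\}$, and put $\eps:=f(x)+\ell_\lambda(x)/r(x)$. If $\alpha\eps\ge\delta$, then $r(x)\le\varphi(\delta)\le\varphi(\alpha\eps)$. Otherwise, the point $u$ from Proposition~\ref{P:fixed}(i) satisfies $r(x)/2\le r(u)\le\varphi(\alpha\eps)$.

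(ii) Combine Lemma~\ref{L:basic}(i) with the second inequality in Proposition~\ref{P:fixed}(iii).
\end{proof}

\begin{corollary}\label{C:holder}
Suppose the Slater condition and \textup{(H)} hold, and $p\ge1$. Then $\cS$ is calm of order $1/p$ if and only if
\begin{equation}\label{mixed}
r\lesssim f^{1/p}+\ell_\lambda^{1/(p+1)}
\end{equation}
uniformly in $\lambda\in\Lambda$. If $T$ is finite, it suffices to check \eqref{mixed} at the vertices of the polytope $\Lambda$.
\end{corollary}

\begin{proof}
Up to constants, both \eqref{mixed} and the inequality $r^p\lesssim f+\ell_\lambda/r$ say that at each point either $r^p\le Cf$ or $r^{p+1}\le C\ell_\lambda$. The last assertion holds because $\ell_\lambda(x)$ is affine in $\lambda$.
\end{proof}

\begin{remark}\label{R:linear}
\begin{enumerate}
\item Suppose $\ell_\lambda\equiv0$ for some $\lambda\in\Lambda$, as happens for linear data. Then Proposition~\ref{P:fixed}(ii) and Lemma~\ref{L:basic}(i) show, without (H), that $\cS$, $\Sc$ and $\cL$ admit the same gauges, up to rescaling the argument. This recovers the equivalences in \cite{CHPT,KLYZ,CK}, whose proofs also adjust $b$ so as to make a given point optimal.
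\item The minimization in the proof of Proposition~\ref{P:fixed}(i) is the usual Ekeland-type step; cf.\ \cite[Proposition~3.1]{CK}. The weight $r$ in front of $f$ makes the resulting perturbations of $c$ and $b$ equally small.
\end{enumerate}
\end{remark}

\section{Exact error bounds for smooth convex systems}\label{S:eb}

Let $h:\R^n\to\R$ be convex and $C^\infty$ near $0$, with $h(0)=0$. Put $N_h:=h-\ip{\nabla h(0)}\cdot\ge0$. For each $x$, the order of vanishing of $t\mapsto N_h(tx)$ at $t=0$ belongs to $2\N\cup\{+\infty\}$. We call it the \emph{order} of $x$. Since
\[
2N_h(t(x+y))\le N_h(2tx)+N_h(2ty),
\]
the vectors of order greater than a given number $s$ form a subspace. Let $U_h(s)$ be its orthogonal complement. These complements increase with $s$. Hence there is an orthonormal basis $v_1,\dots,v_n$, with orders $k_1,\dots,k_n$, such that
\[
U_h(s)=\spn\{v_j\mid k_j\le s\}\quad\text{for all }s.
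\]
Every nonzero vector in $\spn\{v_j\mid k_j=k\}$ has order $k$. Define
\[
Q_h(x):=\sum_{k_j<+\infty}\ip{v_j}x^{k_j}.
\]
When all orders are finite, the next lemma is contained in the work of Schulz \cite{Sch}.

\begin{lemma}\label{L:normal}
Suppose $h$ is as above, and $N_h$ vanishes on $\Omega$. Then, for every $M\ge1$,
\[
N_h\lesssim Q_h+r^M\quad\text{and}\quad Q_h\lesssim N_h+r^M.
\]
\end{lemma}

\begin{proof}
We drop the subscript $h$ and use coordinates in the basis $(v_j)$. We may assume that $M$ is an even integer exceeding all finite $k_j$. Put
\[
m_j:=\min\{k_j,M\},\qquad R(y):=\sum_{k_j=+\infty}y_j^M,\qquad D_\rho y:=(\rho^{1/m_j}y_j)_{j=1}^n\quad(\rho>0),
\]
and give the monomial $y^\beta$ the weight $\sum_j\beta_j/m_j$. By convexity,
\[
N(y)\le\frac1n\sum_jN(ny_jv_j)\le C\big(Q(y)+R(y)\big)\quad\text{near }0.
\]
Hence $N(D_\rho y)=O(\rho)$ as $\rho\downarrow0$, for each $y$.

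Let $u\in\Omega$ be near $0$, and $\tau\in\,]0,1[$. Then
\[
0\le N((1-\tau)u+\tau D_\rho y)\le\tau N(D_\rho y)=O(\rho).
\]
So the Taylor series of $N$ at $(1-\tau)u$ has no monomials of weight less than $1$. Letting $\tau\downarrow0$, we see that the same is true at $u$. Taylor's formula of order $M$ now gives
\begin{equation}\label{limit}
\rho^{-1}N(u+D_\rho y)+R(y)\to H_u(y)\quad\text{as }\rho\downarrow0,
\end{equation}
uniformly for bounded $y$ and for $u\in\Omega$ near $0$. Here $H_u-R$ is the part of weight $1$ of the Taylor series at $u$. Its coefficients are continuous in $u$.

The polynomial $H_0$ is convex and nonnegative, and $H_0(D_\rho y)=\rho H_0(y)$. Its zero set is convex and contains $0$. A polynomial vanishing on a segment vanishes on the whole line, so this set is a subspace. The subspace is invariant under the diagonal mappings $D_\rho$. If it were nontrivial, it would contain a vector $y\ne0$ whose nonzero coordinates all have the same order $k$. This is impossible: for finite $k$ we have $H_0(y)=\lim_{t\downarrow0}t^{-k}N(ty)>0$, and for $k=+\infty$ we have $H_0(y)\ge R(y)>0$.

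Thus, $H_0>0$ on the compact set $\{y\mid Q(y)+R(y)=1\}$. By \eqref{limit} and homogeneity,
\[
C^{-1}\big(Q(y)+R(y)\big)\le N(u+y)+R(y)\le C\big(Q(y)+R(y)\big)
\]
for all $y$ and $u\in\Omega$ near $0$. Let $u$ be the projection of $x$ on $\Omega$, and $y:=x-u$. Since $N$ vanishes on $[0,u]$, the order of $u$ is infinite, and $Q(y)=Q(x)$. It remains to note that $R(y)\le r(x)^M$.
\end{proof}

In the rest of this section, $T$ is finite and the data are $C^\infty$ near $0$. Let $h_0:=\psi$, and let $h_1,\dots,h_m$ be the constraints active at $0$. Then $f=\max_ih_i$ near $0$. Put $a_i:=\nabla h_i(0)$, and write $N_i$, $U_i$, $Q_i$ for the objects associated with $h_i$.

Let $\gamma\in[1/2,1]$, and let $\ell$ be either the zero function or $\ell_\lambda$ with $\lambda\in\Lambda$. Note that $N_\ell=\ell$. For real $s\ge1$, define a polyhedral cone $K(s)$ and its lineality space $Z(s)$ by
\begin{equation}\label{rec}
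\begin{aligned}
K(s)&:=\cone\{a_0,\dots,a_m\}+U_\ell(s/\gamma)+\sum_{i=0}^m\ \sum_{\substack{k\in2\N,\ k\le s\\ a_i\in Z(s/k)}}U_i(k),\\
Z(s)&:=K(s)\cap(-K(s)).
\end{aligned}
\end{equation}
Here $\cone$ denotes the convex conical hull, and an empty sum is $\{0\}$. The recursion is well defined because $s/k\le s/2$. By induction, $K$ and $Z$ are nondecreasing. They are also constant on each interval $[s',s''[$ between consecutive points of the discrete set
\[
\Gamma_\gamma:=\{1\}\cup2\N\cup2\gamma\N.
\]
Indeed, $U_\ell(s/\gamma)$ changes only at points of $2\gamma\N$, and $\Gamma_\gamma$ is stable under multiplication by positive even integers. Hence there is a least $s\ge1$ at which $Z(s)$ reaches its final value. We denote it by
\begin{equation}\label{sigma}
\sigma(\ell,\gamma)\in\Gamma_\gamma.
\end{equation}
This number depends only on $\gamma$ and the Taylor series of $\ell$ and the $h_i$ at $0$.

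Taking a vector in the relative interior of the polar cone of $K(s)$, we obtain the following fact:
\begin{equation}\label{expose}
\text{there is an }e\in Z(s)^\perp\text{ such that }\ip{a_i}e<0\text{ whenever }a_i\notin Z(s).
\end{equation}

\begin{theorem}\label{T:eb}
Suppose the Slater condition holds, $T$ is finite, the data are $C^\infty$ near $0$, and $p(\cL)<+\infty$. Let $\ell$ and $\gamma$ be as above, and $\sigma:=\sigma(\ell,\gamma)$.
\begin{enumerate}
\item $Z(\sigma)=\Omega^\perp$.
\item For $p\ge1$, the error bound $r\lesssim(f+\ell^\gamma)^{1/p}$ holds if and only if $p\ge\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $E:=f+\ell^\gamma$, and fix an $M\ge1$ with $r^M\lesssim f$. Then $r^{2M}\lesssim E^2$.

\emph{Step 1.} We prove by induction over $s\in\Gamma_\gamma$ that
\begin{equation}\label{width}
|\ip z\cdot|\lesssim E^{1/s}\quad\text{for every }z\in Z(s).
\end{equation}
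Once \eqref{width} holds at a point of $\Gamma_\gamma$, it holds for all real $s$ before the next point. It implies $Z(s)\subset\Omega^\perp$, because $E$ vanishes on the convex set $\Omega\ni0$.

The vectors $z$ with $\ip z\cdot\lesssim E^{1/s}$ form a convex cone. It suffices to show that this cone contains each summand of $K(s)$.
\begin{itemize}
\item It contains every $a_i$, since $\ip{a_i}\cdot\le h_i\le E$.
\item By Lemma~\ref{L:normal}, $Q_\ell\lesssim\ell+r^{2M}\lesssim E^{1/\gamma}$. A basis vector $v$ associated with $\ell$ and having order $k\le s/\gamma$ therefore satisfies $|\ip v\cdot|\lesssim E^{1/(\gamma k)}\lesssim E^{1/s}$.
\item Let $k\le s$ be even and $a_i\in Z(s/k)$. By the induction hypothesis, $a_i\in\Omega^\perp$. Thus $0\le N_i=h_i\le0$ on $\Omega$, and Lemma~\ref{L:normal} applies to $h_i$. It gives
\[
Q_i\lesssim h_i-\ip{a_i}\cdot+r^{2M}\lesssim E^{k/s}.
\]
Hence $|\ip v\cdot|\lesssim E^{1/s}$ for all $v\in U_i(k)$.
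\end{itemize}

\emph{Step 2: the error bound with $p=\sigma$.}
Put $V:=Z(\sigma)^\perp\supset\Omega$ and $I:=\{i\mid a_i\in Z(\sigma)\}$. For $i\in I$ and $k\in2\N$, we have $U_i(k)\subset Z(k\sigma)=Z(\sigma)$. So both $\ip{a_i}\cdot$ and $Q_i$ vanish on $V$, and Lemma~\ref{L:normal} gives $h_i\lesssim r^{2M}$ on $V$. If $y\in V$ is near $0$ and $h_i(y)\le0$ for all $i\notin I$, it follows that
\[
r(y)^M\le Cf(y)\le Cr(y)^{2M}.
\]
Hence every such $y$ sufficiently close to $0$ belongs to $\Omega$.

By \eqref{expose}, there is an $e\in V$ such that $\ip{\nabla h_i}e\le-1$ near $0$ for all $i\notin I$. For small $\tau>0$, the point $\tau e$ is then an interior point of $\Omega$ relative to $V$. This proves (i).

Given $x$ near $0$, let $x'$ be its projection on $V$. By \eqref{width}, $\|x-x'\|\le CE(x)^{1/\sigma}$, and hence $f(x')\le CE(x)^{1/\sigma}$. The point $y:=x'+f(x')e\in V$ satisfies $h_i(y)\le0$ for $i\notin I$, so $y\in\Omega$. Therefore $r\lesssim E^{1/\sigma}$.

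\emph{Step 3: exactness.}
Let $\sigma>1$. Put $s_0:=1$, and let $s_1<\dots<s_J=\sigma$ be the points greater than $1$ at which $Z$ increases. By \eqref{expose}, we can choose $e_j\in Z(s_{j-1})^\perp$ $(j=1,\dots,J)$ such that
\[
\ip{a_i}{e_j}<-1\quad\text{whenever}\quad a_i\notin Z(s_{j-1}).
\]
These conditions are open, and $V$ is a proper subspace of $Z(s_{J-1})^\perp$. We may thus assume that $e_J\notin V$. For $\kappa\in\,]0,1]$ and small $\eps>0$, set
\[
x_\eps:=\kappa\sum_{j=1}^J\eps^{1/s_j}e_j.
\]
The constants $C$ below do not depend on $\kappa$ or $\eps$. As $\eps\downarrow0$,
\begin{equation}\label{far}
r(x_\eps)\ge d(x_\eps,V)=\kappa\eps^{1/\sigma}\big(d(e_J,V)+o(1)\big).
\end{equation}
Since $e_j\perp Z(s)$ when $s_j>s$, we have
\begin{equation}\label{curve}
|\ip z{x_\eps}|\le C\kappa\|z\|\eps^{1/s}\quad\text{for all }s\ge1,\ z\in Z(s).
\end{equation}
We now apply Lemma~\ref{L:normal} with the remainder $r(x_\eps)^{2\sigma}\le\|x_\eps\|^{2\sigma}\le C\kappa^2\eps^2$. As $U_\ell(k)\subset Z(\gamma k)$ for $k\in2\N$, inequality \eqref{curve} gives $\ell(x_\eps)\le C\eps^{1/\gamma}$.

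Let $i\in I$, and let $j$ be the least index with $a_i\in Z(s_j)$. As $U_i(k)\subset Z(ks_j)$ for $k\in2\N$, we get in the same way
\[
N_i(x_\eps)\le C\kappa^2\eps^{1/s_j}.
\]
If $j=0$, then $\ip{a_i}{x_\eps}=0$, and $h_i(x_\eps)\le C\eps$. If $j\ge1$, then, for small $\eps$,
\[
\ip{a_i}{x_\eps}=\kappa\eps^{1/s_j}\big(\ip{a_i}{e_j}+o(1)\big)\le-\kappa\eps^{1/s_j},
\]
so $h_i(x_\eps)\le0$ once $\kappa$ is fixed sufficiently small.

If $i\notin I$, then $\ip{a_i}{x_\eps}\le-\kappa\eps^{1/\sigma}$ for small $\eps$, and $N_i(x_\eps)=O(\eps^{2/\sigma})$. Again $h_i(x_\eps)\le0$.

Altogether, $E(x_\eps)\le C\eps$. In view of \eqref{far}, the error bound fails for every $p<\sigma$.
\end{proof}

\begin{remark}
For quadratic data and $\ell=0$, only $k=2$ matters in \eqref{rec}. The recursion is then a local variant of the reduction used by Wang and Pang \cite{WP}, and the exponent doubles at each step.
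\end{remark}

\section{The order of calmness}\label{S:main}

\begin{theorem}\label{T:main}
Suppose the Slater condition holds, $T$ is finite, and the convex functions $\psi$ and $g_t$ $(t\in T)$ are $C^\infty$ near $\bar x=0$.
\begin{enumerate}
\item The exponents $p(\cL)$, $p(\cS)$ and $p(\Stilt)$ are either all finite or all infinite. They are finite if the data are analytic near $0$.
\end{enumerate}
Suppose they are finite, and put $P:=p(\cL)$.
\begin{enumerate}\setcounter{enumi}{1}
\item The three infima are attained, and $P=\sigma(0,1)$. In particular, $P$ is $1$ or an even integer.
\item Either $p(\cS)=P$, or $P>1$ and $p(\cS)=P-1=p(\Stilt)$.
\item If $P>1$, the second case occurs if and only if $\sigma(\ell_\lambda,1-1/P)\le P-1$ for every vertex $\lambda$ of $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) follows from \eqref{sandwich} and the {\L}ojasiewicz inequality, by which every finite system of analytic inequalities has a local H\"older error bound; see \cite{LP}. The assertions about $\cL$ and $\Stilt$ in (ii) follow from Theorem~\ref{T:eb} with $\ell=0$, inclusion \eqref{sigma} and Lemma~\ref{L:tilt}.

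For a vertex $\lambda$ of $\Lambda$, put $\sigma_\lambda(\gamma):=\sigma(\ell_\lambda,\gamma)$, and let $\Sigma(\gamma)$ be the maximum of these numbers over all vertices. By Theorem~\ref{T:eb}(ii), each $\sigma_\lambda$ is nondecreasing on $[1/2,1]$. Since $f\le f+\ell_\lambda^\gamma\lesssim f^\gamma$, the same theorem gives
\begin{equation}\label{between}
\gamma P\le\sigma_\lambda(\gamma)\le P.
\end{equation}
Condition (H) holds. With $\gamma=p/(p+1)$, the right-hand side of \eqref{mixed} is comparable to $(f+\ell_\lambda^\gamma)^{1/p}$. Hence, by Corollary~\ref{C:holder} and Theorem~\ref{T:eb}, for every $p\ge1$,
\begin{equation}\label{test}
\cS\text{ is calm of order }1/p\quad\Longleftrightarrow\quad\Sigma\Big(\frac p{p+1}\Big)\le p.
\end{equation}

Put $p_*:=p(\cS)$ and $\gamma_*:=p_*/(p_*+1)$. For every $p>p_*$, we have $\Sigma(\gamma_*)\le\Sigma(p/(p+1))\le p$. Thus $\Sigma(\gamma_*)\le p_*$, and $\cS$ is calm of order $1/p_*$. This completes the proof of (ii).

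By \eqref{sandwich}, $P-1\le p_*\le P$. Suppose both inequalities are strict. Then $P\ge2$ and $\gamma_*>1-1/P$. By \eqref{between}, every vertex $\lambda$ satisfies
\[
P-1<\gamma_*P\le\sigma_\lambda(\gamma_*)\le p_*<P.
\]
So $\sigma_\lambda(\gamma_*)$ is not an integer, and by \eqref{sigma} it equals $\gamma_*k$ for some integer $k$. The same inequalities give $P\le k\le p_*+1<P+1$, whence $k=P$. Therefore $\Sigma(\gamma_*)=p'$, where $p':=\gamma_*P$. We have $1<p'<p_*$, and consequently
\[
\Sigma\Big(\frac{p'}{p'+1}\Big)\le\Sigma(\gamma_*)=p'.
\]
By \eqref{test}, $\cS$ is calm of order $1/p'$, contrary to the definition of $p_*$. This proves (iii). Assertion (iv) is \eqref{test} with $p=P-1$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Under the assumptions of Theorem~\ref{T:main}, if $\cS$ is calm of some order greater than $1/2$, then it is calm.
\item Every positive integer occurs as $p(\cS)$. Let $P$ be even. Minimizing $x^P$ over $\R$ with no active constraints gives $p(\cS)=P-1$. Minimizing $y$ subject to $y\ge0$ and $y\ge x^P$ gives $p(\cS)=P$, by Remark~\ref{R:linear}(i).
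\end{enumerate}
\end{remark}

The next three corollaries treat unique multipliers, polynomial data and quadratic data.

\begin{corollary}\label{C:unique}
Suppose the Slater condition holds, $T$ is finite, the data are $C^\infty$ near $0$, and $\Lambda=\{\lambda\}$. Then $p(\cS)=p(\Stilt)$.
\end{corollary}

\begin{proof}
By \eqref{sandwich} and Theorem~\ref{T:main}, we may assume that $2\le P<+\infty$. Let $\gamma:=1-1/P$. Let $K$, $Z$ be given by \eqref{rec} for $\ell=0$, and $K'$, $Z'$ for $\ell=\ell_\lambda$ and this $\gamma$. We show by induction that $K(s)\subset K'(\gamma s)$ for all $s\ge2$.

Consider a summand $U_i(k)$ of $K(s)$, so that $a_i\in Z(s/k)$. If $s/k\ge2$, then $a_i\in Z'(\gamma s/k)$ by the induction hypothesis, and $U_i(k)$ is a summand of $K'(\gamma s)$.

If $s/k<2$, then $-a_i\in\cone\{a_0,\dots,a_m\}$. When $i\ne0$, add this relation to $a_0+\sum_j\lambda_ja_j=0$ and normalize the coefficient of $a_0$. The result is a multiplier with positive $i$th entry, so $\lambda_i>0$. As $\ell_\lambda=N_0+\sum_j\lambda_jN_j$, we have $N_i\le C\ell_\lambda$, also when $i=0$. Hence $U_i(k)\sub U_{\ell_\lambda}(s)\subset K'(\gamma s)$.

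It follows that $\Omega^\perp=Z(P)\subset Z'(P-1)$. Now apply Theorems~\ref{T:eb}(i) and \ref{T:main}(iv).
\end{proof}

\begin{corollary}\label{C:poly}
Suppose the Slater condition holds, $T$ is finite, and the data are convex polynomials on $\R^n$ of degree at most $d\in2\N$. Then $\cS$ is calm of order $1/(d^n-1)$. For each $n$ and $d$, this order cannot be improved.
\end{corollary}

\begin{proof}
Take $\ell=0$, and let $1=s_0<\dots<s_J=P$ be as in the proof of Theorem~\ref{T:eb}, with $J=0$ if $P=1$. Every summand $U_i(k)$ of $K(s_j)$, $j\ge1$, has $a_i\in Z(s_{j-1})$. As all finite orders are at most $d$, we get $U_i(k)\subset U_i(d)\subset K(ds_{j-1})$. Hence $Z(s_j)\subset Z(ds_{j-1})$, and so $s_j\le ds_{j-1}$. Thus $P\le d^J$, where $J\le n-\dim Z(1)$.

If $Z(1)\ne\{0\}$, then $p(\cS)\le d^{n-1}\le d^n-1$. Suppose $Z(1)=\{0\}$. The gradient at $0$ of a binding constraint lies in $Z(1)$, and it is nonzero by the Slater condition. Hence $\Lambda=\{0\}$, and Corollary~\ref{C:unique} gives $p(\cS)=\max\{P-1,1\}\le d^n-1$.

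For sharpness, minimize $x_n^d$ subject to $x_j^d\le x_{j+1}$ $(1\le j<n)$ and $x_n\le1$. Here $\Omega=\{0\}$, and $f(t,t^d,\dots,t^{d^{n-1}})=t^{d^n}$ for small $t>0$. So $P\ge d^n$ and $p(\cS)\ge d^n-1$.
\end{proof}

\begin{corollary}\label{C:quad}
Suppose the Slater condition holds, $T$ is finite, and the data are convex polynomials of degree at most two. Then, for some integer $j\ge0$, the triple $\big(p(\Sc),p(\cS),p(\cL)\big)$ equals
\[
(2^j,\ 2^j,\ 2^j)\qquad\text{or}\qquad(2^j,\ 2^{j+1}-1,\ 2^{j+1}).
\]
In particular, $\cS$ is calm of order $q\in\,]0,1]$ if and only if both $\Sc$ and $\Stilt$ are.
\end{corollary}

\begin{proof}
We use the notation from the proof of Theorem~\ref{T:main}, and first show that $p(\Sc)=\Sigma(1/2)$.

Let $x\in\Sc(b)$ with $(b,x)$ near the origin. By Lemma~\ref{L:basic}(i) and the first inequality in Proposition~\ref{P:fixed}(iii),
\[
f(x)+\ell_\lambda(x)^{1/2}\le C\|b\|_\infty
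\]
for some $\lambda\in\Lambda$, and hence for some vertex. By Theorem~\ref{T:eb}, $\Sc$ is calm of order $1/\Sigma(1/2)$.

Conversely, let $\Sc$ be calm of order $1/p$ with $p\ge1$, and let $\lambda$ be a vertex. The function $\ell_\lambda$ is a nonnegative quadratic form. So the projection $x'$ of $x$ on its kernel satisfies $\|x-x'\|\le C\ell_\lambda(x)^{1/2}$. For $x$ near $0$, Proposition~\ref{P:fixed}(ii) gives $r(x')\le Cf(x')^{1/p}$. It follows that $r\lesssim(f+\ell_\lambda^{1/2})^{1/p}$, and $p\ge\sigma_\lambda(1/2)$.

All finite orders equal $2$, so only $k=2$ is needed in \eqref{rec}. If $\ell=0$ or $\gamma=1/2$, then $U_\ell(s/\gamma)$ does not depend on $s\ge1$, and $Z$ is constant on each interval $[2^j,2^{j+1}[$. Hence $P$ and $\Sigma(1/2)$ are powers of $2$. By \eqref{between}, $\Sigma(1/2)$ equals $P$ or $P/2$.

In the first case, $P=p(\Sc)\le p(\cS)\le P$. In the second case, $P\ge2$, and every vertex satisfies
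\[
r\lesssim f^{2/P}+\ell_\lambda^{1/P}\lesssim f^{1/(P-1)}+\ell_\lambda^{1/P}.
\]
Then $p(\cS)=P-1$ by Corollary~\ref{C:holder} and \eqref{sandwich}. In both cases $p(\cS)=\max\{p(\Sc),p(\Stilt)\}$, and this exponent is attained.
\end{proof}

\section{The roles of the assumptions}\label{S:ex}

In all examples, the variable is $(x,y)\in\R^2$, the Slater condition holds, and $\Omega=\{0\}$.

\begin{example}[Finite smoothness; separate and joint calmness]
Let $2\le\beta\le\alpha$, and minimize $y$ subject to $|x|^\alpha\le y$ and $|x|^\beta\le y$. Near the origin, $f$ is comparable to $|y|+|x|^\beta$, so $p(\cL)=\beta$. The Lagrangians at the two vertices of $\Lambda$ are $|x|^\alpha$ and $|x|^\beta$. By Corollary~\ref{C:holder},
\[
p(\cS)=\min\{\beta,\alpha-1\}.
\]
If $\beta$ is even and $\beta<\alpha<\beta+1$, the data are $C^\beta$, and $p(\cL)-1<p(\cS)<p(\cL)$. Thus, $C^\infty$ in Theorem~\ref{T:main} cannot be replaced by any fixed $C^k$.

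The mapping $\Sc(b)=\{(0,\max\{-b_1,-b_2\})\}$ is always calm. For $\alpha=4$ and $\beta=2$, so is $\Stilt$, while $p(\cS)=2$. Thus, the last assertion of Corollary~\ref{C:quad} fails in degree four.
\end{example}

\begin{example}[The set $T_+$ is not open]\label{E:sip}
Let $\beta\in[1,2]$, $T:=[0,1]$, and
\[
\psi(x,y):=y+\frac{x^2}2,\qquad g_t(x,y):=-(1-t)y-tx-t^\beta(1-t).
\]
Then $\max_tg_t=\max\{-x,-y\}$, and $p(\cL)=2$. The only multiplier is the unit mass at $t=0$, with Lagrangian $x^2/2$. None of these objects depends on $\beta$. Since $|y|\le f$, condition \eqref{mixed} holds with $p=1$. Nevertheless, $p(\cS)=\beta$.

Indeed, for small $t>0$, put $z:=(t/(1-t),0)$ and $b_s:=\max\{g_s(z),g_t(z)\}$ $(s\in T)$. Then $\|b\|_\infty=O(t^\beta)$, and the mass $1/(1-t)$ at $t$ is a multiplier for $(0,b,z)$. Hence $p(\cS)\ge\beta$.

Conversely, let $(x,y)\in\cS(c,b)$ be near the origin, with $\eps:=\|(c,b)\|$ small, and let $\mu$ be a multiplier. By Lemma~\ref{L:basic}(i), $|y|\le C\eps$ and $x\ge-C\eps$. Every active index satisfies $tx+t^\beta(1-t)\le C\eps$. If one of them is at least $1/2$, then $x\le C\eps$. Otherwise, all of them satisfy $t^\beta\le C\eps$, and $x=-c_1+\sum_t\mu_tt\le C\eps^{1/\beta}$.

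Thus, openness of $T_+$ cannot be dropped from (H), and the dichotomy fails for infinite $T$. Moreover, $f$ and the Lagrangians do not determine whether the solution mapping of a semi-infinite problem is calm.
\end{example}

\begin{example}[A nonsmooth objective]
Minimize
\[
\psi(x,y):=-y+x^2+\max_{0\le t\le1}(2ty-t^2x)
\]
subject to $y\le0$. The only multiplier is $\lambda=1$. As $\ell_\lambda\ge x^2$ and $f\ge|y|$, condition \eqref{mixed} holds with $p=1$. When $0<y<x$, the maximum in the definition of $\psi$ equals $y^2/x$. For small $b>0$ and $x:=(b^2/2)^{1/3}$, we get $\nabla\psi(x,b)=(0,-1+2b/x)$, so $(x,b)\in\Sc(b)$. Hence $\cS$ is not calm, and the smoothness requirement cannot be dropped from (H).
\end{example}

\begin{example}[The mapping $\Sc$]
Let $\psi$ be a convex function that coincides with $-y+x^4+y^2/(1-x)$ near the origin, and take the constraint $y\le0$. The points of $\Sc(b)$ near the origin are given by $y=b$ and $4x^3(1-x)^2=-b^2$. Hence $p(\Sc)=3/2$. Thus, even for data analytic near $\bar x$, the exponent need not be an integer when only the right-hand side is perturbed.
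\end{example}

\end{document}
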